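\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Learning from Satisfying Assignments Using Risk Minimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pal and Pokhriyal \cite{PP} state that stochastic gradient descent on a convex Lipschitz log loss learns the uniform distribution over the satisfying assignments of a Boolean function, to variation distance $\epsilon$ and with probability $1-\delta$, in time $\Theta(n\epsilon^{-2}\log(1/\delta))$. We give a short, self-contained proof of this guarantee, with the better running time $O(n\epsilon^{-2}+n\epsilon^{-1}\log(1/\delta))$. The idea is to draw two examples in each step and update on the less likely one. A one-line inequality then replaces KL divergence and Pinsker's inequality, and Markov's inequality replaces repeated runs and Chernoff bounds. We also show that the original algorithm does not meet the stated guarantee, so that some change to it is necessary.
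\end{abstract}

\section{Introduction}
In \emph{learning from satisfying assignments}, a learner receives independent uniform samples from $f^{-1}(1)$, where $f:\{-1,1\}^n\to\{-1,1\}$ is unknown, and must approximate their distribution. The problem is due to De, Diakonikolas and Servedio \cite{DDS}. Canonne, De and Servedio \cite{CDS} extended it to continuous domains, and these two papers give the background.

Pal and Pokhriyal \cite{PP} approach the problem by parameter estimation. Their Algorithm A fits a model $P_\w$ by stochastic gradient descent (SGD) on the log loss. Their main result, Theorem 2, asserts error $\epsilon$ with probability $1-\delta$ in time $\Theta(n\epsilon^{-2}\log(1/\delta))$. Their argument, the only one we know of, bounds a KL divergence by the convergence theorem for SGD, applies Pinsker's inequality, and repeats the run to raise the confidence. Pinsker's inequality loses a square root, so this route gives error of order $\sqrt\epsilon$ after $\epsilon^{-2}$ steps. In fact the theorem is false for Algorithm A exactly as printed (Propositions 1 and 2).

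We keep the hypotheses, the form of the output, the accuracy, the confidence and the time bound, and adjust only the call to SGD. The proof is short because it uses the uniformity of the target, which plays no part in the argument of \cite{PP}. It consists of inequality \eqref{pair}, Theorem 1, Lemma 1 and one application of Markov's inequality.

The ingredients have earlier sources. Updating on the worse of two examples is the ordered SGD of Kawaguchi and Lu \cite{KL} with batches of size two. Inequality \eqref{pair} is a form of the classical fact that the Gini index is at least the Pietra index; see \cite{F} for the Gini index in terms of the smaller of two draws. Theorem 1 is Zinkevich's regret bound \cite{Z}, and passing from regret to risk is known as online-to-batch conversion \cite{CCG}. Applying Markov's inequality to a product of likelihood ratios is standard in density estimation \cite{BC,Zh}. Our contribution is to combine these so that regret controls variation distance with no square root.

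\section{Risk Minimization}
Let $S=f^{-1}(1)$ be nonempty and let $U$ be the uniform distribution on $S$. Let $H$ be the Euclidean unit ball of $\mathbb{R}^n$. The model is a family $(P_\w)_{\w\in H}$ of distributions on $\{-1,1\}^n$, with loss $l(\w,x)=-\log P_\w[x]$. Logarithms are natural, arithmetic has unit cost, $0<\epsilon\le1$ and $0<\delta\le1/2$.

The hypotheses of the theorem in \cite{PP} appear in the text that precedes it. We collect them here.
\begin{itemize}
\item[(H1)] For each $x\in S$, the function $l(\cdot,x)$ is convex and $1$-Lipschitz on $H$. Its value and a subgradient of norm at most $1$ can be computed in time $O(n)$.
\item[(H2)] $P_{\w^*}=U$ for some $\w^*\in H$.
\end{itemize}
Hypothesis (H1) is the convex-Lipschitz-bounded setting with $B=\rho=1$ that their proof invokes. Hypothesis (H2) is the identity $KL(P,P_{\w'})=0$ in the proof of their Lemma 1. They also take the loss to have the form $g(\langle\w,x\rangle)$. We do not need this form, and we return to it in Theorem 3.

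As in \cite{PP}, error is measured by the $l_1$ distance. Put $r_\w(x)=|S|\,P_\w[x]$ and $d(\w)=\frac12 l_1(U,P_\w)$. Then
\[
d(\w)=\sum_{x\in S}\max\{U[x]-P_\w[x],0\}=1-\E_{x\sim U}\min\{r_\w(x),1\}.
\]
Now let $x,y\sim U$ be independent. The mean of a minimum is at most the minimum of the means, and $\E\,r_\w(y)=P_\w[S]\le1$. Averaging over $y$ first therefore gives
\begin{equation}\label{pair}
\E\min\{r_\w(x),r_\w(y)\}\;\le\;\E\min\{r_\w(x),1\}\;=\;1-d(\w)\;\le\;e^{-d(\w)}.
\end{equation}
Thus the less likely of two examples detects variation distance to first order, and we will minimize the loss on that example.

\section{Stochastic Gradient Descent}
Algorithm A of \cite{PP} starts at $0$, takes subgradient steps of size $\eta$ on fresh examples, and returns the model at the average of $T$ iterates. Our version differs in the choice of the example. It also applies the projection $\Pi(\w)=\w/\max\{1,\|\w\|\}$, which keeps the search inside $H$ as \cite{PP} stipulates. It does not need to know $|S|$.

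\begin{algorithm}[ht]
\textbf{Input:} integer $T\ge1$, samples from $U$\;
set $\w_1=0$ and $\eta=1/\sqrt T$\;
\For{$t=1,\dots,T$}{
draw $x_t,y_t\sim U$ independently\;
let $z_t\in\{x_t,y_t\}$ maximize $l(\w_t,\cdot)$\;
take $v_t\in\partial l(\w_t,z_t)$ with $\|v_t\|\le1$\;
set $\w_{t+1}=\Pi(\w_t-\eta v_t)$\;
}
\textbf{Output:} $P_{\bar\w}$, specified by $\bar\w=\frac1T\sum_{t=1}^T\w_t$\;
\caption{SGD on the less likely of two examples}
\end{algorithm}

The following standard bound holds for every sequence of examples.

\begin{theorem}[\cite{Z}]
Under (H1), $\sum_{t=1}^T\big(l(\w_t,z_t)-l(\w^*,z_t)\big)\le\sqrt T$ for every $\w^*\in H$.
\end{theorem}
\begin{proof}
Projection onto $H$ does not increase the distance to $\w^*$. Hence, by convexity,
\[
l(\w_t,z_t)-l(\w^*,z_t)\le\langle v_t,\w_t-\w^*\rangle
\le\frac{\|\w_t-\w^*\|^2-\|\w_{t+1}-\w^*\|^2}{2\eta}+\frac\eta2 .
\]
The sum over $t$ telescopes to at most $1/(2\eta)+\eta T/2=\sqrt T$.
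\end{proof}

\section{Boolean Functions and Main Result}
We first check that averaging the iterates costs only a constant factor.

\begin{lemma}
Under (H1) and (H2), $d(\bar\w)\le\frac3T\sum_{t=1}^T d(\w_t)$.
\end{lemma}
\begin{proof}
For $x\in S$ let $u=u(\w,x)=\max\{l(\w,x)-l(\w^*,x),0\}$. This is convex in $\w$ and lies in $[0,2]$, and $e^{-u}=\min\{r_\w(x),1\}$. Averaging the inequalities $u/3\le u/(1+u)\le1-e^{-u}\le u$ over $x\sim U$ gives
\[
d(\w)\le\E_x\,u(\w,x)\le3d(\w).
\]
The middle term is convex in $\w$, and the claim follows.
\end{proof}

\begin{theorem}
Assume (H1) and (H2), and let
\[
T\ge\frac{144}{\epsilon^2}+\frac{12}{\epsilon}\log\frac1\delta .
\]
Algorithm 1 runs in time $\Theta(nT)$, and with probability at least $1-\delta$ its output satisfies $l_1(U,P_{\bar\w})\le\epsilon$. In particular, $T=\lceil220\,\epsilon^{-2}\log(1/\delta)\rceil$ gives this guarantee in time $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$.
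\end{theorem}
\begin{proof}
Let
\[
M=\prod_{t=1}^T r_{\w_t}(z_t)\,e^{d(\w_t)} .
\]
Given the first $t-1$ rounds, $\w_t$ is fixed and the $t$-th factor has mean at most $1$ by \eqref{pair}. So $\E M\le1$, and by Markov's inequality $M\le1/\delta$ with probability at least $1-\delta$.

Since $l(\w^*,z_t)=\log|S|$, Theorem 1 says that $\prod_t r_{\w_t}(z_t)\ge e^{-\sqrt T}$. Thus $M\le1/\delta$ implies $\sum_t d(\w_t)\le\sqrt T+\log(1/\delta)$, and Lemma 1 gives
\[
l_1(U,P_{\bar\w})=2d(\bar\w)\le\frac6{\sqrt T}+\frac{6\log(1/\delta)}T\le\epsilon .
\]
Each round takes time $\Theta(n)$.
\end{proof}

This completes the proof of the main result. The rest of the section concerns its hypotheses and its relation to the printed statement.

\medskip
\textbf{Losses of the form $g(\langle\w,x\rangle)$}: The Lipschitz condition in \cite{PP} can also be read as a condition on a function of one variable.
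\begin{itemize}
\item[(H1$'$)] $l(\w,x)=g(\langle\w,x\rangle)$ for all $\w\in H$ and $x\in\{-1,1\}^n$, where $g:\mathbb{R}\to\mathbb{R}$ is convex and $1$-Lipschitz, with subgradients computable in time $O(1)$.
\end{itemize}
This does not imply (H1), because $\|x\|=\sqrt n$. The guarantee holds under this reading too, and for Algorithm A itself once the step size is set suitably. The reason is that this case is degenerate.

\begin{theorem}
Assume (H1$'$) and (H2). For every $T$, Algorithm A with step size $0<\eta\le\epsilon/(2nT)$ runs in time $\Theta(nT)$ and always achieves $l_1(U,P_{\bar\w})\le\epsilon$.
\end{theorem}
\begin{proof}
As $g$ is finite, $U=P_{\w^*}$ has full support, so $S$ is the whole cube. As $P_0[x]=e^{-g(0)}$ is constant, $P_0=U$. Each step changes each coordinate by at most $\eta$, so every iterate and their average have $1$-norm at most $\epsilon/2$. Hence $P_{\bar\w}[x]\ge e^{-\epsilon/2}U[x]$ for all $x$, and $d(\bar\w)\le\epsilon/2$.
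\end{proof}

\textbf{Models that fit approximately}: Hypotheses (H1) and (H2) allow nonconstant $f$, but they are still restrictive. They force $S$ to be the intersection of the supports of the $P_\w$, so the task is to find a good parameter quickly. The proof extends beyond this case. Let $H$ have radius $B$, let the loss be $\rho$-Lipschitz, and replace (H2) by $P_{\w^*}[x]\ge e^{-\alpha}/|S|$ on $S$. With $\eta=B/(\rho\sqrt T)$, the bound in Theorem 1 becomes $B\rho\sqrt T$. In Lemma 1 take $u=\max\{-\log r_\w(x),0\}\le2B\rho+\alpha$. Then, with probability at least $1-\delta$,
\[
d(\bar\w)\le(1+2B\rho+\alpha)\Big(\alpha+\frac{B\rho}{\sqrt T}+\frac{\log(1/\delta)}T\Big).
\]
For example, for $0<\alpha<1$ the single model $P_\w[x]=\prod_i(1+e^{-w_ix_i})^{-1}$ fits every satisfiable conjunction in this sense, with $\rho=\sqrt n$ and $B=\sqrt n\log(n/\alpha)$.

\medskip
\textbf{Why Algorithm A must be adjusted}: As printed, Algorithm A has no projection, and for $B=\rho=1$ its parameters $\eta$ and $T$ do not depend on $n$. Under (H1$'$) this version fails.

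\begin{proposition}
Fix $\eta>0$ and $T\ge2$. There are instances satisfying (H1$'$) and (H2) on which Algorithm A has $l_1(U,P_{\bar\w})\to1$ in probability as $n\to\infty$.
\end{proposition}
\begin{proof}
Take $f\equiv1$ and $g(s)=(n-1)\log2+\log(1+e^{-s})$. Then $P_\w[x]=2^{-n}(1+\tanh(\langle\w,x\rangle/2))$ is a distribution for every $\w\in\mathbb{R}^n$. Also $P_0=U$ and $l_1(U,P_\w)=\E_x|\tanh(\langle\w,x\rangle/2)|$.

On examples $x_1,\dots,x_T$ the algorithm returns $\bar\w=\sum_t c_tx_t$ with $0\le c_t\le\eta$ and $c_1=\eta(T-1)/(2T)\ge\eta/4$. For $t>1$ we have $\langle x_t,x_1\rangle/n\to0$ in probability. So with probability tending to $1$, $\langle\bar\w,x_1\rangle\ge\eta n/8$ and hence $\|\bar\w\|\ge\eta\sqrt n/8$. Always $\|\bar\w\|_\infty\le\eta T$. For such vectors and a fresh $x\sim U$, the central limit theorem shows that $\langle\bar\w,x\rangle/\|\bar\w\|$ is asymptotically standard normal. Therefore $\E_x|\tanh(\langle\bar\w,x\rangle/2)|\to1$.
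\end{proof}

Under (H1), neither projection nor a better step size suffices. Call a procedure \emph{gradient-only} if it returns a point of $H$ and accesses the model and its examples $x$ only through gradients $\nabla l(\w,x)$ and differences $l(\w,x)-l(\w',x)$, with $\w,\w'\in H$. This covers Algorithm A run inside $H$ with any step sizes, even if it is repeated and the best run is chosen by empirical log loss. It does not cover Algorithm 1, which compares the losses of different examples.

\begin{proposition}
Let $k\ge3$ be an integer, $n=k^2$ and $\epsilon=1/(16k)$. For every gradient-only procedure using at most $2^{-18}\epsilon^{-4}$ examples, there is an instance satisfying (H1) and (H2) on which its $l_1$ error exceeds $\epsilon$ with probability at least $1/7$.
\end{proposition}
\begin{proof}
We use Assouad's method \cite{T}. Fix a set $S$ of $4k^3$ points of the cube. For $\sigma\in\{-1,1\}^n$, split $S$ into cells $C_{i,s}$ of size $2k+s\sigma_i$, where $1\le i\le n$ and $s=\pm1$. Let $P_\w$ spread mass $(2+sw_i)/(4n)$ evenly over $C_{i,s}$. On this cell the loss is $-\log(2+sw_i)$ plus a constant, so (H1) holds, and the procedure learns at most the label $(i,s)$ of each example. Hypothesis (H2) holds with $\w^*=\sigma/k$, and $l_1(U,P_\w)=\|\w-\w^*\|_1/(2n)$.

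If $\sigma$ and $\sigma'$ differ in one coordinate, the two laws of a label satisfy
\[
KL\le\chi^2=\frac1{k^3}\Big(\frac1{2k-1}+\frac1{2k+1}\Big)\le\frac2{k^4}.
\]
There are at most $k^4/4$ examples, so by Pinsker's inequality the two laws of the label sequence differ by at most $1/2$ on every event. For uniformly random $\sigma$, the output $\w$ therefore has $\sigma_iw_i\le0$ with probability at least $1/4$, for each $i$. The fraction of such $i$ lies in $[0,1]$ and has mean at least $1/4$, so it exceeds $1/8$ with probability at least $1/7$. On that event $\|\w-\w^*\|_1>n/(8k)$, and the error exceeds $\epsilon$. For some fixed $\sigma$ this event also has probability at least $1/7$.
\end{proof}

\section{Conclusion}
For a uniform target, the less likely of two examples links log-loss regret directly to variation distance. One run of SGD and Markov's inequality then give the guarantee stated in \cite{PP}, under the hypotheses used there, in time $O(n\epsilon^{-2}+n\epsilon^{-1}\log(1/\delta))$. Under the same hypotheses, SGD on single examples can require $\Omega(\epsilon^{-4})$ of them.

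\end{document}
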